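# Optimal Checkpointing for Nonlinear Acceleration on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline regularized nonlinear acceleration (RNA) combines stored iterates of an optimization method into a better estimate of the minimizer. On quadratics, it reaches the optimal rate when every iterate is stored. We determine, up to absolute constants, what remains of this guarantee with only $N$ checkpoints. We consider gradient descent and Nesterov's method with momentum $(j-1)/(j+2)$, run with exact gradients on quadratics of inverse condition number $\kappa\le1/2$, at relative accuracy $\varepsilon\le\kappa^A$ for an absolute constant $A$. With $\ell=\log(1/\varepsilon)$, extrapolating the best $N$ checkpoints of Nesterov's method requires
$$\Theta\Big(\frac{\ell}{\sqrt\kappa}+\frac{\ell}{\kappa}\min\{1,\ell/N\}^2\Big)$$
iterations. The optimal rate therefore survives exactly when $N\gtrsim\ell\kappa^{-1/4}$. For consecutive checkpoints, and for any checkpoints of gradient descent, the square disappears and the threshold becomes $\ell\kappa^{-1/2}$. The upper bounds are attained by RNA with vanishing regularization. The lower bounds hold even when checkpoints and weights are chosen in hindsight.

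## 1 Introduction

Extrapolation methods estimate the limit of a sequence by an affine combination of its terms. Scieur, d'Aspremont and Bach [2] showed that such a combination of gradient iterates reaches the optimal rate on quadratics. Scieur, Oyallon, d'Aspremont and Bach [1] extended this to momentum methods. They point out a useful consequence: Nesterov's method, run without the strong convexity constant, recovers the optimal linear rate after post-processing.

The theorem in [1] uses every iterate. The experiments there keep a window of five or ten, and on neural networks they keep one iterate per epoch. This raises two questions: how many checkpoints does the guarantee need, and where should they be placed?

Earlier work does not settle them. Bollapragada, Scieur and d'Aspremont [3] suggest subsampling momentum iterates, and study the numerical range of powers of the iteration matrix. Luner and Grimmer [5] analyze averaging and extrapolation of gradient descent on smooth convex functions. Results on windowed Anderson acceleration, such as [6], concern online methods, where extrapolation changes the trajectory. We know of no matching bounds for offline extrapolation from few momentum iterates.

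We give such bounds for quadratics in the high accuracy regime $\varepsilon\le\kappa^A$. In this regime, fewer than $\ell=\log(1/\varepsilon)$ checkpoints gain at most a constant factor over plain gradient descent. Beyond that point, and until the optimal rate is reached, the speedup is $N/\ell$ for gradient descent and for a consecutive window of Nesterov's method. Spacing out the checkpoints of Nesterov's method raises it to $(N/\ell)^2$, and no placement does better. With one checkpoint every $D\le\kappa^{-1/2}$ steps, gradient descent loses a factor $\sqrt D$, whereas Nesterov's method loses only a constant up to $D\approx\kappa^{-1/4}$.

Several ingredients are borrowed. We use Kindermann's formula [4] for the polynomials of Nesterov's method. Our spaced weights form a cascade of moving averages [13], and the saving from spacing is the principle behind interpolated FIR filters [14]. The bounds for gradient descent come from classical techniques for Müntz and incomplete polynomials [7, 8, 9], and we include them for comparison.

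The main work is the lower bound for arbitrary checkpoints of Nesterov's method. It rests on a growth inequality for sparse polynomials, related to the Turán–Nazarov inequality [10] and to extrapolation bounds for sparse Fourier sums [11, 12]. Our setting differs from these: only the imaginary part of the polynomial is controlled, on a circle, and the growth must be bounded across a short interior gap.

## 2 Extrapolation from Checkpoints

### 2.1 Iterates and checkpoints

A gradient step on a quadratic, with step size the inverse of the smoothness constant, has the form
$$g(x)=G(x-x^*)+x^*,\qquad G=G^T,\quad 0\preceq G\preceq(1-\kappa)I. \tag{1}$$
We assume $0<\kappa\le1/2$. Starting from $y_0=x_0$, we run
$$x_j=g(y_{j-1}),\qquad y_j=x_j+\beta_j(x_j-x_{j-1}). \tag{2}$$
Gradient descent has $\beta_j=0$ and Nesterov's method has $\beta_j=(j-1)/(j+2)$. The indexing in [1] gives the same run, delayed by one step and started from $(x_0+x_1)/2$.

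Write $\xi=x_0-x^*$. By induction,
$$y_{j-1}-x^*=q_j(G)\xi,\qquad x_j-x^*=Gq_j(G)\xi,$$
where $q_j$ is a polynomial of degree $j-1$ with $q_j(1)=1$. For gradient descent, $q_j(s)=s^{j-1}$.

**Checkpoints.** Checkpoint $j$ is the pair $(x_j,y_{j-1})$. For a set $S$ of indices, let $\mathcal A(S)$ be the affine hull of $x_0$ and of the checkpoints in $S$. We consider three storage rules: any $N$ checkpoints, $N$ consecutive checkpoints, and all multiples of an epoch length $D$.

**Complexity.** For a method and a storage rule, let $K$ be the least $k$ with the following property. For every map (1), in any dimension, and every $x_0$, some $S\subseteq\{1,\dots,k\}$ allowed by the rule satisfies
$$\operatorname{dist}(x^*,\mathcal A(S))\le\varepsilon\|\xi\|.$$
Both $S$ and the weights may depend on the problem, including on $x^*$.

**Notation.** We set $\delta=\sqrt\kappa$ and $\|Q\|_a=\max_{[0,a]}|Q|$ for polynomials. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are absolute.

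### 2.2 The RNA algorithm on checkpoints

> **Algorithm 1** (RNA [1], restricted to $S$)
> **Input:** checkpoints $(x_j,y_{j-1})_{j\in S}$ and $\lambda\ge0$.
> Form the matrix $R$ with columns $x_j-y_{j-1}$.
> Minimize $\|Rc\|^2+\lambda\|c\|^2$ subject to $\sum_jc_j=1$.
> **Output:** $x_{\rm extr}=\sum_{j\in S}c_jx_j$.

The output satisfies $x_{\rm extr}-x^*=G(G-I)^{-1}Rc$. Take any competing weights $c'$ summing to one, and put $Q=\sum_jc'_jq_j$. Since $Rc'=(G-I)Q(G)\xi$, we get
$$\|x_{\rm extr}-x^*\|\le\kappa^{-1}\big(\|Q\|_{1-\kappa}\|\xi\|+\sqrt\lambda\,\|c'\|\big). \tag{3}$$

**Intuition.** Under Nesterov's method, an eigenvalue $s=\cos^2\theta$ of $G$ produces a mode that behaves roughly like $e^{j(i\theta-\theta^2/2)}$. After $k$ steps, only the frequencies $\theta\lesssim\sqrt{\ell/k}$ remain above the target accuracy. They can be sampled every $D\approx\sqrt{k/\ell}$ steps without aliasing. A smooth average over $\ell/\sqrt\kappa$ steps then cancels all of them, because $\theta\ge\sqrt\kappa$. Solving $ND\approx\ell/\sqrt\kappa$ gives $k\approx\ell^3/(N^2\kappa)$.

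**Classical inequalities.** We use four standard facts about a polynomial $P$ of degree at most $n$; see [8].

- *Markov:* $\|P'\|_a\le2n^2\|P\|_a/a$.
- *Chebyshev:* $\|P\|_1\le\big(\frac{1+\delta}{1-\delta}\big)^n\|P\|_{1-\kappa}\le e^{3n\delta}\|P\|_{1-\kappa}$.
- *Remez:* $\sup_I|P|\le(4|I|/|X|)^n\sup_X|P|$ for a subset $X$ of positive measure of an interval $I$.
- *Bernstein:* multiplying the radius of a disc by $t\ge1$ multiplies the maximum of $|P|$ on it by at most $t^n$.

## 3 Optimal Complexity for Linear Mappings

### 3.1 Complexity bound

**Theorem 3.1.** *There is an absolute constant $A\ge1$ such that the following holds. Let $0<\kappa\le1/2$, $0<\varepsilon\le\kappa^A$ and $\ell=\log(1/\varepsilon)$. For all integers $N\ge1$ and $1\le D\le\kappa^{-1/2}$, the complexity $K$ is, up to absolute constant factors,*

| Stored checkpoints | Gradient descent | Nesterov's method |
|---|---|---|
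| Any $N$ | $\dfrac{\ell}{\sqrt\kappa}+\dfrac\ell\kappa\min\{1,\ell/N\}$ | $\dfrac{\ell}{\sqrt\kappa}+\dfrac\ell\kappa\min\{1,\ell/N\}^2$ |
| $N$ consecutive | $\dfrac{\ell}{\sqrt\kappa}+\dfrac\ell\kappa\min\{1,\ell/N\}$ | $\dfrac{\ell}{\sqrt\kappa}+\dfrac\ell\kappa\min\{1,\ell/N\}$ |
| Multiples of $D$ | $\ell\sqrt{D/\kappa}$ | $\dfrac{\ell}{\sqrt\kappa}+\ell D^2$ |

*Every upper bound is attained by Algorithm 1 with $\lambda=0$, on equally spaced checkpoints that depend only on $\kappa,\varepsilon$ and $N$ or $D$. For Nesterov's method, the first and third rows are also attained by a fixed convex combination.*

The proof starts by turning combinations of Nesterov's iterates into sparse polynomials. Let $\Gamma$ be the circle $|z-\frac12|=\frac12$. Its points are $z=\cos\theta\,e^{i\theta}$ with $|\theta|\le\pi/2$. Writing $s=\cos^2\theta$, we have
$$\operatorname{Re}z=|z|^2=s,\qquad |1-z|^2=1-s,\qquad |\operatorname{Im}z|=|z||1-z|,\qquad 2z-1=e^{2i\theta}.$$

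**Lemma 3.2.** *Let $Q=\sum_{j=1}^kc_jq_j$ be a real combination of the polynomials of Nesterov's method, and set*
$$H(z)=\sum_{j=1}^k\frac{2c_j}{j(j+1)}z^j.$$
*On $\Gamma$, the ratio $U(s)=\operatorname{Im}H(z)/\operatorname{Im}z$ is a polynomial in $s$ of degree less than $k$, and*
$$\|U\|_a\le\|Q\|_a\le2k^2\|U\|_a\qquad(0<a\le1).$$
*Moreover $Q(1)=\frac12(zH)''(1)$.*

**Proof.** By [4, Theorem 1], $q_j(s)=s^{(j-1)/2}C^{(3/2)}_{j-1}(\sqrt s)/C^{(3/2)}_{j-1}(1)$, where $C_n^{(3/2)}$ is the Gegenbauer polynomial and $C^{(3/2)}_{j-1}(1)=j(j+1)/2$. The Gegenbauer generating function gives
$$\sum_{j\ge1}\frac{j(j+1)}2q_j(s)t^{j-1}=\big(1-s(2t-t^2)\big)^{-3/2}.$$
Consider the averaging operator
$$\mathcal IQ(s)=\frac12\int_0^1Q(sv)(1-v)^{-1/2}\,dv.$$
It multiplies $s^n$ by $n!/(3/2)_n$, where $(3/2)_n$ is the rising factorial. It therefore maps the generating function to
$$\big(1-s(2t-t^2)\big)^{-1}=\frac1{(1-zt)(1-\bar zt)}=\sum_{j\ge1}\frac{\operatorname{Im}z^j}{\operatorname{Im}z}t^{j-1}.$$
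Hence $U=\mathcal IQ$, which proves the first inequality.

Checking on monomials gives the inverse formula
$$Q(s)=\frac2\pi\int_0^1\big(U(sv)+svU'(sv)\big)\sqrt{\frac v{1-v}}\,dv.$$
The weight has total mass one, so Markov's inequality proves the second inequality. Finally, $Q(1)=\sum_jc_j=\frac12(zH)''(1)$. ∎

### 3.2 Upper bounds

**Proposition 3.3.** *In each case below, there is a combination $Q=\sum_{j\in S}c_jq_j$ with $\sum_jc_j=1$ and the stated bound.*

1. *For Nesterov's method, let $D\delta\le1$, $ND\le k/2$ and $S=\{k-iD:0\le i<N\}$. Then the weights can be taken nonnegative, with*
$$\|Q\|_{1-\kappa}\le48\,\delta^{-1}\exp\big(-\tfrac1{13}\min\{ND\delta,\ k/D^2\}\big).$$
2. *For either method, let $a,n\ge1$ be integers and $k=2a+2n+1$. Then $S\subseteq\{1,\dots,k\}$ can be taken to be at most $2n+1$ consecutive indices, with*
$$\|Q\|_{1-\kappa}\le4k^2\delta^{-1}\exp\big(-\tfrac12\sqrt{na\kappa}\big).$$
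3. *For either method and $S=\{k\}$, we have $\|q_k\|_{1-\kappa}\le4\delta^{-1}e^{-(k-1)\kappa/2}$.*

**Proof.** Let $H$ be a real polynomial of degree at most $k$ with $H(0)=0$ and $Z=\frac12(zH)''(1)>0$. Applied to $H/Z$, Lemma 3.2 gives a combination of Nesterov's polynomials with weights summing to one. Since $|\operatorname{Im}z|\ge\delta|z|$ when $s\le1-\kappa$, it satisfies
$$\|Q\|_{1-\kappa}\le\frac{2k^2}{\delta Z}\sup\big\{|H(z)/z|:z\in\Gamma,\ 0<s\le1-\kappa\big\}. \tag{4}$$
Taking $H=z^k$ proves part 3 for Nesterov's method. For gradient descent it is immediate.

For part 1, let $k_0=k-(N-1)D\ge k/2+1$, $M=\lceil12/(D\delta)\rceil\le13/(D\delta)$ and $n=\lfloor N/M\rfloor$. Take
$$H(z)=z^{k_0}W(z^D),\qquad W(w)=\Big(\frac{1+w+\dots+w^{M-1}}M\Big)^n.$$
The exponents of $H$ lie in $S$. Its coefficients are nonnegative and sum to one, so $Z\ge k^2/8$. Also $|W|\le1$ on the unit disc.

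By symmetry, it is enough to bound $|H/z|$ for $\delta\le\theta\le\pi/2$. If $\theta\le\pi/D$, then $w=z^D$ has argument in $[D\delta,\pi]$. Hence $|1-w|\ge D\delta/2$ and
$$|W(w)|\le\Big(\frac2{M|1-w|}\Big)^n\le3^{-n}\le3e^{-ND\delta/13}.$$
If $\theta>\pi/D$, then $|z|^{k_0-1}\le e^{-k\theta^2/4}\le e^{-2k/D^2}$. Now apply (4).

For part 2, we first build a polynomial $\Psi$ of degree at most $n$ with $\Psi(1)=1$, $\Psi'(1)\ge0$ and
$$s^a|\Psi(s)|\le2\exp\big(-\tfrac12\sqrt{na\kappa}\big)\qquad(0\le s\le1-\kappa). \tag{5}$$
If $a\kappa\ge n$, take $\Psi=1$. Otherwise let $b=4n/a>4\kappa$ and $t=1-s$, and use the Chebyshev polynomial $T_n$ to define
$$\Psi(s)=\frac{T_n(1+2(\kappa-t)/b)}{T_n(1+2\kappa/b)}.$$
The numerator has modulus at most $1$ for $\kappa\le t\le\kappa+b$. For larger $t$, its modulus is at most $(4t/b)^n\le e^{at}$, while $s^a\le e^{-at}$. The denominator is at least $\frac12(1+2\sqrt{\kappa/b})^n\ge\frac12e^{n\sqrt{\kappa/b}}$. This proves (5).

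For gradient descent, take $Q=s^a\Psi$. For Nesterov's method, take
$$H(z)=z^{2a+1}(2z-1)^n\,\Psi\Big(\frac{z^2}{2z-1}\Big).$$
This is a polynomial with exponents between $2a+1$ and $k$. On $\Gamma$ we have $z^2/(2z-1)=s$, so $|H/z|=s^a|\Psi(s)|$. Since $z^2/(2z-1)=1+(z-1)^2/(2z-1)$,
$$2Z=\big(z^{2a+2}(2z-1)^n\big)''\big|_{z=1}+2\Psi'(1)\ge2.$$
We conclude with (4) and (5). ∎

### 3.3 Lower bounds

Let $\gamma=\{z\in\Gamma:\operatorname{Re}z>1-\kappa\}$. This short arc corresponds to the gap between the spectrum of $G$ and the point $1$. Put
$$L_0=\log(2k/\kappa)+k\kappa.$$
The following inequality is proved in Section 4.

**Proposition 3.4.** *Let $H$ be a real polynomial with exponents in a set $S\subseteq\{1,\dots,k\}$. Assume that $\max_\Gamma|\operatorname{Im}H|=1$ and that $|\operatorname{Im}H|\le e^{-L}$ on $\Gamma\setminus\gamma$. Then $L\le3k\delta$. Moreover $L\le C(L_0+\Theta)$, where*

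- *(a) $\Theta=(N^2k\kappa)^{1/3}$ if $|S|\le N$;*
- *(b) $\Theta=k/D^2$ if $S$ meets at most three residue classes modulo $D$;*
- *(c) $\Theta=\sqrt{Nk\kappa}$ if $S$ lies in $N$ consecutive integers.*

Its counterpart for gradient descent is proved in Appendix A.

**Lemma 3.5.** *If $P$ has degree at most $k$ and at most $N$ monomials, and $0<\kappa\le1/2$, then*
$$\|P\|_1\le(7k/\kappa)\exp\big(8k\kappa+8\sqrt{Nk\kappa}\big)\|P\|_{1-\kappa}.$$

**Proof of Theorem 3.1.**

*Lower bounds.* We use the usual Chebyshev instance, as in [16]. Fix $k$. Let $G$ be diagonal, with entries the $k+1$ zeros of $T_{k+1}$ mapped affinely from $[-1,1]$ to $[0,1-\kappa]$. Let $\xi=(1,\dots,1)/\sqrt{k+1}$. Expanding in Chebyshev polynomials and using their discrete orthogonality gives
$$\|P\|_{1-\kappa}\le\sqrt{2k+1}\,\|P(G)\xi\|\qquad(\deg P\le k).$$

Suppose that a point of $\mathcal A(S)$ is within $\varepsilon$ of $x^*$, and set $\eta=\sqrt{2k+1}\,\varepsilon$. By (2), this point is an affine combination of $x_0$ and of the $x_j$ with
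$$j\in S^+=\big(S\cup(S-1)\cup(S-2)\big)\cap\{1,\dots,k\}.$$
We obtain a polynomial $P=c_0+sQ$, with $Q=\sum_{j\in S^+}c_jq_j$, such that $P(1)=1$ and $\|P\|_{1-\kappa}\le\eta$. We claim that
$$\ell\lesssim\log(2k/\kappa)+\min\{k\delta,\ k\kappa+\Theta\}. \tag{6}$$
For Nesterov's method, $\Theta$ is given by (a), (c) and (b) for the three rows of the table respectively. For gradient descent, $\Theta=\sqrt{|S|k\kappa}$.

For gradient descent, $P$ has at most $3|S|+1$ monomials. So (6) follows from Chebyshev's inequality and Lemma 3.5.

For Nesterov's method, we may assume $\eta<1/2$, since (6) is otherwise immediate. Then $|c_0|=|P(0)|\le\eta$ and $Q(1)\ge1/2$. Markov's inequality applied to $sQ$ gives $\|Q\|_{1-\kappa}\le8k^2\eta$.

Let $H,U$ be as in Lemma 3.2 and let $\mu=\max_\Gamma|\operatorname{Im}H|$. Write $H=\sum_na_n(2z-1)^n$. Then $\operatorname{Im}H=\sum_na_n\sin2n\theta$ on $\Gamma$, so
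$$|a_n|\le2\mu\qquad(n\ge1). \tag{7}$$
Since $\operatorname{Im}z=\frac12\sin2\theta$, this gives $\|U\|_1\le4k^2\mu$, and thus $\frac12\le Q(1)\le8k^4\mu$. On $\Gamma\setminus\gamma$, we have $|\operatorname{Im}H|\le\|U\|_{1-\kappa}\le8k^2\eta$. Proposition 3.4 therefore applies to $H/\mu$ with $e^{-L}=128k^6\eta$. Under the three storage rules, $S^+$ has at most $3N$ elements, lies in $N+2$ consecutive integers, or meets at most three residue classes modulo $D$. This proves (6).

Now take $k=K$. All entries of the table are at most $2\ell/\kappa$, so we may assume $k\le2\ell/\kappa$. Then $\log(2k/\kappa)\le\log(4\ell)+2\log(1/\kappa)$. When $A$ is large, this term is absorbed by the left side of (6). Hence $k\gtrsim\ell/\delta$, and either $k\gtrsim\ell/\kappa$ or $\Theta\gtrsim\ell$. Solving the last inequality for $k$ gives the lower bounds in the table. For gradient descent in the third row, use $|S|\le k/D$.

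*Upper bounds.* By (3), it is enough to achieve $\|Q\|_{1-\kappa}\le\kappa\varepsilon$. Let $\ell'=13\log(48/(\kappa^{3/2}\varepsilon))\asymp\ell$. If $N<2\ell'$, part 3 of Proposition 3.3 gives $k\lesssim\ell/\kappa$, which settles the first two rows. For these rows we now assume $N\ge2\ell'$.

For Nesterov's method and a given $D\le1/\delta$, use part 1 with $N'=\lceil\ell'/(D\delta)\rceil$ checkpoints. Let $k$ be the least multiple of $D$ above $\max\{2N'D,\ell'D^2\}$. Then $k\lesssim\ell/\delta+\ell D^2$, which is the third row. The choice $D=\lceil\ell'/(N\delta)\rceil\le1/\delta$ gives $N'\le N$ and proves the first row.

For consecutive checkpoints, use part 2 with $n=\min\{\lfloor(N-1)/2\rfloor,\lceil\ell/\delta\rceil\}$ and $a=\lceil C\ell^2/(n\kappa)\rceil$, for $C$ large. Then $k\lesssim\ell/\delta+\ell^2/(N\kappa)$, and the prefactor is harmless because $\log k\lesssim\ell$. This proves the second row, and the first row for gradient descent.

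Finally, for gradient descent in the third row, take $Q=s^{D-1}W(s^D)$. Here $W$ is the Chebyshev polynomial of degree $n$ for $[0,1-D\kappa/2]$, normalized by $W(1)=1$. Since $(1-\kappa)^D\le1-D\kappa/2$, we have $\|Q\|_{1-\kappa}\le2e^{-n\sqrt{2D\kappa}}$. So $k=(n+1)D\lesssim\ell\sqrt{D/\kappa}$ suffices. ∎

### 3.4 Consequences and scope

Under the assumptions of Theorem 3.1, the optimal complexity $\ell/\sqrt\kappa$ requires a consecutive window to contain a constant fraction of the run. For Nesterov's method, $\ell\kappa^{-1/4}$ spaced checkpoints suffice, and $\kappa^{-1/4}$ is the order of the longest admissible epoch. For $\kappa^{-1/3}\ll D\le\kappa^{-1/2}$, the comparison reverses: extrapolated gradient descent is faster than extrapolated Nesterov.

**Regularization.** The spaced weights are convex, so $\|c'\|\le1$. By (3), regularization adds at most $\sqrt\lambda/\kappa$ to the corresponding error bounds.

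**Other estimators.** For a fixed $S$, the lower bounds hold for any deterministic function of $x_0$ and the checkpoints. To see this, reflect the problem across $\mathcal A(S)$. The new map still has the form (1) and produces the same stored vectors. Its fixed point is at distance $2\operatorname{dist}(x^*,\mathcal A(S))$ from $x^*$, so the estimator errs by at least half of this on one of the two problems. The theorem does not bound the memory of running sums formed during the run.

**Low accuracy.** A condition relating $\varepsilon$ and $\kappa$ is necessary. By Proposition 3.3, a convex combination of Nesterov's iterates reaches accuracy $\varepsilon/2$ after $O(\kappa^{-1/2}\log(1/(\kappa\varepsilon)))$ steps. These iterates satisfy $\|x_j-x^*\|\le\|\xi\|$ by [4, Eq. (14)]. Following Maurey [15], sample $N$ of them independently according to the weights. Their mean differs from the combination by at most $\|\xi\|/\sqrt N$ in root mean square. For $\varepsilon=\kappa^{1/10}$, some $O(\kappa^{-1/5})$ checkpoints thus give the optimal rate.

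## 4 Growth of Sparse Polynomials across a Gap

We now prove Proposition 3.4. On $\Gamma$, the function $(\operatorname{Im}H)^2$ is a polynomial in $s$ of degree at most $2k$. Chebyshev's inequality gives $L\le3k\delta$.

For the other bounds we may assume $L\ge A_1L_0$, where $A_1$ is an absolute constant large enough for all the estimates below. Then $\delta\le3/A_1$. Moreover, each of the finitely many powers of $2k/\kappa$ that will appear is at most $e^{L/1000}$, or smaller if needed.

Let $\Delta$ be the open disc bounded by $\Gamma$, and let $a_0=H(1/2)\in\mathbb R$. The Cauchy integral of $\overline H$ over $\Gamma$ equals $a_0$ in $\Delta$. Hence $H-a_0=B+E$ in $\Delta$, where
$$B(z)=\frac1\pi\int_\gamma\frac{\operatorname{Im}H(\zeta)}{\zeta-z}\,d\zeta,\qquad E(z)=\frac1\pi\int_{\Gamma\setminus\gamma}\frac{\operatorname{Im}H(\zeta)}{\zeta-z}\,d\zeta.$$
The function $B$ is holomorphic outside the closure of $\gamma$ and satisfies $B(\bar z)=\overline{B(z)}$. Since $\Gamma$ has length $\pi$,
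$$|B(z)|\le\frac1{\operatorname{dist}(z,\gamma)},\qquad|E(z)|\le\frac{e^{-L}}{\operatorname{dist}(z,\Gamma)}. \tag{8}$$

### 4.1 Arbitrary and periodic exponents

We prove (a) and (b) by contradiction, assuming also $L\ge A_1\Theta$. Define the entire function
$$\Phi(\omega)=\frac1\pi\int_\gamma\operatorname{Im}H(\zeta)\,\zeta^{-\omega-1}\,d\zeta,$$
using the principal branch. The arc $\gamma$ has length at most $4\delta$, and on it $e^{-\kappa}\le|\zeta|\le1$ and $|\arg\zeta|\le2\delta$. Therefore
$$|\Phi(\omega)|\le e^{\kappa|\omega|+2\delta|\operatorname{Im}\omega|},\qquad B(z)=\sum_{n\ge0}\Phi(n)z^n\quad(|z|<e^{-\kappa}). \tag{9}$$
The plan is to show that sparsity makes $\Phi$ small at most real frequencies. Its slow growth then makes it small at all relevant integers, which forces $H-a_0$ to be small.

Set
$$\Lambda=16k,\qquad\sigma=\frac L{64k},\qquad\rho=e^{-\sigma},\qquad\tau=\sqrt\sigma,\qquad m=\lceil2L\rceil.$$
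We have $A_1\kappa/64\le\sigma\le\delta/20$. Thus $\tau$ is small, $\tau\ge\delta\sqrt{A_1}/8$, and $\rho^{-\Lambda}=e^{L/4}$.

We work in $L^2(I)$ with $I=[\tau/2,\tau]$ and normalized Lebesgue measure. Write $e_\omega(\varphi)=e^{i\omega\varphi}$. Let $V_S=\operatorname{span}\{e_j:j\in S\}$, and let $V$ be the sum of $V_S$ and the polynomials in $\varphi$ of degree less than $m$. Call a real $\omega$ *good* if it is not an integer and $\operatorname{dist}(e_\omega,V)\ge1/2$.

**Step 1: $|\Phi(\omega)|\le e^{-L/2}$ for every good $\omega\in[1,\Lambda]$.** Write $H=\sum_{j\in S}h_jz^j$ and define
$$Y(z)=\frac{a_0}\omega+\sum_{j\in S}\frac{h_jz^j}{j-\omega},\qquad J(z)=\int_1^\infty B(rz)\,r^{-\omega-1}\,dr,\qquad F(z)=z^{-\omega}\big(Y(z)+J(z)\big).$$
We use $J$ and $F$ only near rays that miss $\gamma$. We have $(z^{-\omega}Y)'=z^{-\omega-1}(H-a_0)$. The function $z^{-\omega}J(z)$ is the integral of $B(\zeta)\zeta^{-\omega-1}$ from $z$ to infinity. Hence $F'(z)=z^{-\omega-1}E(z)$.

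For $z=\rho e^{i\varphi}$ with $|\varphi|\le\tau$, we have $z\in\Delta$ and
$$\operatorname{dist}(z,\Gamma)\ge\tfrac14-|z-\tfrac12|^2=\rho(\cos\varphi-\rho)\ge\sigma/4.$$
By (8),
$$\int_{|\varphi|\le\tau}\big|z^{-\omega-1}E(z)\big|\,|dz|\le8\rho^{-\omega}e^{-L}/\tau. \tag{10}$$
Put $z_1=\rho e^{i\tau}$. Integrating $F'$ and multiplying by $z^\omega$ gives
$$\big|Y(z)+J(z)-F(z_1)\rho^\omega e_\omega(\varphi)\big|\le8e^{-L}/\tau\qquad(\varphi\in I).$$

The function $Y(\rho e^{i\varphi})$ belongs to $V$. To approximate $J$, let $\varphi$ range over the complex disc $|\varphi-3\tau/4|\le\tau/2$. The ray through $\rho e^{i\varphi}$ has argument in $[\tau/4,5\tau/4]$, so it stays at distance at least $\tau/8$ from $\gamma$. Thus $J(\rho e^{i\varphi})$ is holomorphic and bounded by $8/\tau$ on this disc. Its Taylor polynomial of degree $m-1$ approximates it on $I$ within $(8/\tau)2^{1-m}\le16e^{-L}/\tau$.

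It follows that $F(z_1)\rho^\omega e_\omega$ is within $24e^{-L}/\tau$ of $V$. Since $\omega$ is good,
$$|F(z_1)|\le48\rho^{-\omega}e^{-L}/\tau. \tag{11}$$

Now integrate $B(z)z^{-\omega-1}$ along the contour that comes from infinity to $\bar z_1$ along a ray, follows $|z|=\rho$ through $\rho$ to $z_1$, and returns to infinity along a ray. It encloses $\gamma$ clockwise, because $\rho<e^{-\kappa}$ and $\tau>2\delta$. By the definition of $B$ and Cauchy's formula, the integral is $2\pi i\,\Phi(\omega)$. Substituting $B=H-a_0-E$ on the circular part gives
$$2\pi i\,\Phi(\omega)=F(z_1)-F(\bar z_1)-\int_{\bar z_1}^{z_1}z^{-\omega-1}E(z)\,dz.$$
Since $F(\bar z_1)=\overline{F(z_1)}$, the bounds (10) and (11) yield $|\Phi(\omega)|\le17e^{-3L/4}/\tau\le e^{-L/2}$.

**Step 2: most frequencies are good.** Let $\Pi_X$ be the orthogonal projection onto a finite-dimensional subspace $X$ of $L^2(I)$. Plancherel's theorem, applied to an orthonormal basis of $X$, gives
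$$\int_{\mathbb R}\|\Pi_Xe_\omega\|^2\,d\omega=\frac{4\pi}\tau\dim X. \tag{12}$$
A non-integer $\omega$ that is not good satisfies $\|\Pi_Ve_\omega\|^2>3/4$. In case (a), such frequencies therefore have total measure at most $17(N+m)/\tau$.

In case (b), let $S_n=S+\{0,D,\dots,(n-1)D\}$, so that $|S_n|\le3(k+n)$. Multiplication by $e_{iD}$ is unitary and maps $V_S$ into $V_{S_n}$ for each integer $0\le i<n$. Hence
$$\|\Pi_{V_S}e_\omega\|\le\|\Pi_{V_{S_n}}e_{\omega+iD}\|,$$
where $i$ denotes this integer. Square, integrate over an interval of length $D$, sum over $i$, apply (12) and let $n\to\infty$. The integral of $\|\Pi_{V_S}e_\omega\|^2$ over any such interval is then at most $12\pi/\tau$. The projection $\Pi_V-\Pi_{V_S}$ has rank at most $m$. So in any interval of length $2h$, the frequencies that are not good have measure at most
$$\frac{17}\tau\Big(\frac{6h}D+3+m\Big).$$

Set $h=200(N+m)/\tau$ in case (a) and $h=200(3+m)/\tau$ in case (b). In case (b), the assumption $L\ge A_1k/D^2$ gives $D\tau\ge\sqrt{A_1}/8$. In both cases, at most $h/4$ of any interval of length $2h$ fails to be good.

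We also have $m\delta/\tau\lesssim L/\sqrt{A_1}$. In case (a), $N\delta/\tau=8\sqrt{N^2k\kappa/L}\le8L/A_1^{3/2}$. Thus, in both cases,
$$\delta h\lesssim L/\sqrt{A_1},\qquad200\le h\le k, \tag{13}$$
where the last inequality uses $L\le3k\delta$.

**Step 3: $|\Phi(n)|\le e^{-L/12}$ for every integer $0\le n\le\Lambda$.** The interval $[n-h,n+h]\cap[1,\Lambda]$ has length at least $h-1$. By Steps 1 and 2, $|\Phi|\le e^{-L/2}$ on a subset of it of measure at least $h/2$. By (9) and (13), on the disc $|\omega-n|\le32h$,
$$|\Phi(\omega)|\le e^{48k\kappa+64\delta h}\le e^{L/100}.$$
The Taylor polynomial of $\Phi$ at $n$ of degree $d=\lfloor L/7\rfloor$ therefore approximates $\Phi$ on $[n-h,n+h]$ within $e^{L/100}32^{-d}$. Remez's inequality gives
$$|\Phi(n)|\le16^d\big(e^{-L/2}+e^{L/100}32^{-d}\big)\le3e^{-0.089L}\le e^{-L/12}.$$

**Step 4: contradiction.** Consider the disc $|z-\frac12|\le\frac12-\sigma$, on which $|z|\le\rho$. We bound the series in (9) by Step 3 for $n\le\Lambda$, and by $|\Phi(n)|\le e^{\sigma n/2}$ for $n>\Lambda$. Together with (8), this gives
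$$|H-a_0|\le(\Lambda+1)e^{-L/12}+\frac2\sigma e^{-L/8}+\frac{e^{-L}}\sigma\le e^{-L/13}.$$
By Bernstein's inequality, on $\Gamma$,
$$|H-a_0|\le(1-2\sigma)^{-k}e^{-L/13}\le e^{L/16-L/13}<1.$$
Since $a_0$ is real, this contradicts $\max_\Gamma|\operatorname{Im}H|=1$. This proves (a) and (b). ∎

### 4.2 Consecutive exponents

For (c), we may take $k=\max S$, since the bound increases with $k$. If $N>k/2$, the bound $L\le3k\delta$ suffices. Otherwise all exponents of $H$ exceed $k/2$. We show that $H$ itself is small on most of $\Gamma$, and then apply Lemma 3.5.

By (7) and $H(0)=0$, we have $|a_0|\le2k$. Hence $|H|\le4k$ and $|H'|\le4k^2$ on $\overline\Delta$, and $|H|\le4k\,3^k$ on the unit circle. Schwarz's lemma gives
$$|H(z)|\le4k\,3^k|z|^{k/2}\le4ke^{-k}\qquad(|z|\le1/100).$$
The subharmonic function $\log(|H|/4k)$ is thus nonpositive on $\Gamma$ and at most $-k$ on a fixed arc of $\Gamma$. The Poisson kernel of $\Delta$ is at least a constant times $\operatorname{dist}(z,\Gamma)$, so
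$$|H(z)|\le4k\exp\big(-ck\operatorname{dist}(z,\Gamma)\big)\qquad(z\in\Delta). \tag{14}$$

Take $z_0\in\Gamma$ with $|z_0-1|\ge3\delta$. On the disc $|z-z_0|\le\delta$, the function $B_1=B+a_0$ is holomorphic, with $|B_1|\le\delta^{-1}+2k$ and $|B_1'|\le\delta^{-2}$. A quarter of the boundary of this disc lies in $\Delta$ at distance at least $\delta/2$ from $\Gamma$. On that quarter, (8), (14) and $k\delta\ge L/3$ give
$$|B_1|=|H-E|\le(2k/\kappa)^Ce^{-c_1L}$$
for an absolute $c_1>0$. The mean value inequality for $\log|B_1|$ yields $|B_1(z_0)|\le(2k/\kappa)^Ce^{-c_1L/4}$.

Now evaluate $H=B_1+E$ at distance $t=e^{-L/2}\le\delta$ from $z_0$, along the inward normal. We obtain
$$|H(z_0)|\le|B_1(z_0)|+t\delta^{-2}+e^{-L}/t+4k^2t\le e^{-c_2L}$$
for an absolute $c_2>0$.

On $\Gamma$, for integers $i\ge j$, the sum $z^i\bar z^j+\bar z^iz^j=s^j(z^{i-j}+\bar z^{i-j})$ is a polynomial in $s$ with exponents between $j$ and $i$. Hence $P(s)=|H(z)|^2$ has degree at most $k$ and at most $N$ monomials. We have $\|P\|_1\ge1$, and we have just shown that $\|P\|_{1-9\kappa}\le e^{-2c_2L}$. Lemma 3.5, with $9\kappa\le1/2$ in place of $\kappa$, gives $L\lesssim L_0+\sqrt{Nk\kappa}$. ∎

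## 5 Conclusion

On quadratics with exact gradients and accuracy $\varepsilon\le\kappa^A$, we determined the trade-off between iterations and stored checkpoints for offline extrapolation of gradient descent and of Nesterov's method with momentum $(j-1)/(j+2)$. For Nesterov's method, the guarantee of [1] survives with order $\kappa^{-1/4}\log(1/\varepsilon)$ equally spaced checkpoints, and no selection of fewer checkpoints, in order of magnitude, preserves it.

Our results do not cover heavy-ball momentum, stochastic gradients or nonquadratic objectives. The sharp constants and the full trade-off at low accuracy also remain open.

## Appendix A: Growth of Müntz Polynomials

**Proof of Lemma 3.5.** The argument uses a Laplace transform and a Blaschke product, in the tradition of [7]. We may assume $\|P\|_{1-\kappa}=1$ and $N\le k+1$. Write
$$f(w)=P\big((1-\kappa)e^{-w}\big)=\sum_{j\in S}b_je^{-jw},\qquad|S|\le N,$$
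so that $|f|\le1$ on $[0,\infty)$. The transform
$$\hat f(p)=\int_0^\infty f(w)e^{-(p+1)w}\,dw=\sum_{j\in S}\frac{b_j}{p+j+1}$$
is bounded by $1$ for $\operatorname{Re}p\ge0$.

The rational function $\hat f(p)\prod_{j\in S}\frac{p+j+1}{p-j-1}$ has no pole in the left half-plane. It vanishes at infinity and is bounded by $1$ on the imaginary axis, hence on that whole half-plane. For $|p|=r\ge4k$, we deduce
$$|\hat f(p)|\le\Big(\frac{r+2k}{r-2k}\Big)^N\le e^{8Nk/r}.$$

By the residue theorem, $e^wf(-w)=\frac1{2\pi i}\oint_{|p|=r}\hat f(p)e^{-pw}\,dp$. For $0\le w\le-\log(1-\kappa)\le2\kappa$, this gives
$$|f(-w)|\le r\exp(2\kappa r+8Nk/r).$$
The choice $r=4k+2\sqrt{Nk/\kappa}\le7k/\kappa$ proves the lemma. ∎
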